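\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{The Price of Coupling: Optimal Convergence Rates\\
to Nash Equilibria from Block Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
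\maketitle

\begin{abstract}
Convergence certificates for differentiable games are built from a few block constants: each player's curvature and smoothness, and the couplings between players. We determine the best rate that these constants can guarantee, over all randomized first-order methods and up to absolute factors. For strongly convex--strongly concave zero-sum games with condition numbers $\kappa_x,\kappa_y$ and normalized coupling $\kappa_{xy}$, the dimension-free oracle complexity is
\[
\Theta\Big(\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}
+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}\,\big)\log\tfrac1\eps\Big).
\]
The fourth term is absent for bilinear coupling. We show that it is necessary in general, which closes the polynomial gap between the lower bound of Zhang, Hong and Zhang and the upper bound of Wang and Li. The hard game uses a convex--concave \emph{gate}, built from Peano's function with unequal mixed partial derivatives. We also find the optimal rate for $N$-player games that are strongly monotone in a block metric, and for every system of block bounds satisfying the Small-Gain Nash condition. In the small-gain case the rate is the root of a Perron eigenvalue equation, and an uncoupled momentum method attains it.
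\end{abstract}

\setlength{\parskip}{0.7em}
\setlength{\parindent}{0pt}

\section{Introduction}

Guarantees for gradient-based learning in games are usually computed from a short list of constants. These measure how curved each player's cost is in its own strategy and how sensitive its gradient is to the other players. The Small-Gain Nash (SGN) condition of Sharma~\cite{sharma}, in the tradition of Rosen~\cite{rosen}, turns them into a weighted metric in which the pseudo-gradient is strongly monotone. With margin $\alpha$ and Lipschitz constant $\beta$, Euler's method then reaches accuracy $\eps$ in $O((\beta/\alpha)^2\log(1/\eps))$ steps.

This paper studies the limits of all such guarantees. We ask: given the block constants of a game, how many gradient evaluations are necessary and sufficient to find its equilibrium?

The most studied case is the zero-sum game $\min_x\max_y f(x,y)$, with curvatures $\mu_x,\mu_y$, smoothness constants $L_x,L_y$, and coupling $L_{xy}$. Put
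\[
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad
\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.
\]
Zhang, Hong and Zhang~\cite{zhz} proved a lower bound of order $(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\log(1/\eps)$. It is attained when the coupling is bilinear~\cite{kgr,tho,jst}. For general $f$, the upper bound of Wang and Li~\cite{wangli} contains, after rescaling the players, the further term $(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}$. They removed this term for quadratic $f$, up to a subpolynomial factor. To our knowledge the general case has remained open. The gap is polynomial: for $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, the two bounds are $\kappa^{1/2}$ and $\kappa^{3/4}$.

We show that the further term is necessary. Our starting point is a chain of coordinates in which weak bilinear links join distant positions. These links spread the equilibrium far along the chain, but they also let an algorithm jump ahead. We place a nonlinear gate on each link. The gate keeps the link active at the equilibrium and hides it until the algorithm has reached its far end.

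\paragraph{Contributions.}
We obtain matching upper and lower bounds for three classes of games.
\begin{itemize}
\item We determine the oracle complexity of strongly convex--strongly concave zero-sum games in all five block constants (Theorem~\ref{thm:zs}). The main new step is the lower bound. We also remove the extra logarithms from the upper bound of~\cite{wangli}.
\item We determine the complexity of general-sum $N$-player games that are strongly monotone in a block metric (Theorem~\ref{thm:metric}).
\item We determine the optimal linear rate for every system of block bounds that satisfies SGN (Theorem~\ref{thm:sg}). These games can be solved polynomially faster than general games with the same metric certificate.
\item We give a general transfer from chain constructions to lower bounds for randomized algorithms with unbounded queries (Lemma~\ref{lem:transfer}). It changes the block constants by an arbitrarily small amount.
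\end{itemize}

\section{Preliminaries}

\subsection{Games, pseudo-gradients, and block metrics}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\R^{d_i}$ and minimizes a continuously differentiable cost $f_i$. We write $\nabla_i$ for the gradient in $x_i$, and set
\[
F(x;x'):=\big(\nabla_i f_i(x_i,x'_{-i})\big)_{i=1}^N,\qquad F(x):=F(x;x).
\]
Thus $F(x)$ is the pseudo-gradient. Positive weights $w$ define the block metric $\norm{x}_w^2=\sum_i w_i\norm{x_i}^2$. Other fixed inner products on the strategy spaces reduce to this case by a change of basis. In all our games, $f_i$ is convex in $x_i$ and $F$ is continuous and strongly monotone in some block metric. Hence there is a unique Nash equilibrium $x^*$, the zero of $F$.

\subsection{Block bounds and classes of games}

\begin{definition}[Block bounds]
A game obeys block bounds $(\mu,L)$ if each $f_i(\cdot,x_{-i})$ is $\mu_i$-strongly convex and
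\begin{equation}\label{eq:block}
\norm{\nabla_i f_i(x)-\nabla_i f_i(x')}\le\sum_{j=1}^N L_{ij}\norm{x_j-x'_j}
\qquad\text{for all }x,x',i.
\end{equation}
We assume $L_{ii}\ge2\mu_i>0$, and write $L^\circ$ for the matrix $L$ with its diagonal set to zero.
\end{definition}

For $m\in\R^N$, let $\mar(m)$ be the least real part of an eigenvalue of $\diag(m)-L^\circ$. We use the following facts from Perron--Frobenius theory~\cite{bp}. The number $\mar(m)$ is an eigenvalue with a nonnegative eigenvector. It is continuous in $(m,L^\circ)$, nondecreasing in $m$, and at most $\min_i m_i$. Also $\mar(m+t\mathbf 1)=\mar(m)+t$.

If $\mar(m)>0$, there are positive vectors $v,v'$ with $(L^\circ v)_i\le m_iv_i$ and $(L^{\circ\top}v')_i\le m_iv'_i$. Take $w_i=v'_i/v_i$ and bound $(a_i/v_i)(b_j/v_j)$ by the mean of the two squares. This gives
\begin{equation}\label{eq:schur}
\sum_{i\ne j}w_iL_{ij}a_ib_j\le\frac12\sum_i w_im_i(a_i^2+b_i^2)
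\qquad\text{for all }a,b\in\R^N.
\end{equation}
In particular, if $\mar(\mu)>\alpha>0$, then $F$ is $\alpha$-strongly monotone in a block metric. The condition $\mar(\mu)>0$ is equivalent to SGN holding for some weights.

We study three classes.
\begin{itemize}
\item The \emph{small-gain class} $\cS(\mu,L)$, defined when $\mar(\mu)>0$, contains all games obeying the block bounds.
\item The \emph{zero-sum class} $\cZ(\mu,L)$ contains the two-player games with $f_1=f=-f_2$ that obey block bounds $\mu=(\mu_x,\mu_y)$, $L_{11}=L_x$, $L_{22}=L_y$, $L_{12}=L_{21}=L_{xy}>0$. No small-gain condition is imposed. We write $z=(x,y)$ for a profile.
\item The \emph{metric class} $\cM_w(\alpha,\ell,\gamma)$ contains the $N$-player games in which $F$ is $\alpha$-strongly monotone in $\norm{\cdot}_w$, each $\nabla_if_i$ is $\ell$-Lipschitz in $x_i$, and
$\norm{F(x;x')-F(x;x'')}_w\le\gamma\norm{x'-x''}_w$.
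\end{itemize}

\subsection{Oracle complexity}

In one \emph{round}, an algorithm chooses a profile for each player $i$ and receives $f_i$ and $\nabla_if_i$ at that profile. A round uses as many partial gradients as one evaluation of $F$. In a zero-sum game it is equivalent, within a factor of two, to one call to the usual oracle $(f,\nabla f)$.

\begin{definition}[Complexity of a class]
$\Comp_w(\cC,\eps)$ is the least $k$ for which some randomized algorithm has the following property. For every game in $\cC$, in every dimension, it uses at most $k$ rounds and returns $\hat x$ with $\norm{\hat x-x^*}_w\le\eps\norm{x^*}_w$ with probability at least $1/2$.
\end{definition}

The algorithm knows the constants of the class. All our upper bounds are deterministic.

\paragraph{Notation summary.}
Constants in $O$, $\Theta$ and $\asymp$ are absolute unless stated otherwise. When all strategies lie in $\R^T$, the \emph{level} $z[j]\in\R^N$ of a profile $z$ lists the $j$th coordinates of the players. The projection $\Pi_k$ sets all levels above $k$ to zero. Finally, $t_+=\max\{t,0\}$ and $\psi(t)=2\cosh t-2\ge t^2$.

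\section{Optimal Rates: Three Classes of Games}

\subsection{Zero-sum games}

\begin{theorem}[Complexity of zero-sum games]\label{thm:zs}
For all block bounds and all $\eps\in(0,1/2]$, with weights $w=(\mu_x,\mu_y)$,
\[
\Comp_w(\cZ(\mu,L),\eps)\asymp
\Big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}\Big)\log\frac1\eps.
\]
\end{theorem}

The hard game is constructed in Section~\ref{sec:example}. All lower bounds are proved in Appendix~\ref{app:lower}, and all upper bounds in Appendix~\ref{app:upper}.

\begin{remark}[Balanced coordinates]\label{rem:balance}
The substitution $(x,y)\mapsto(tx,y/t)$ preserves $\kappa_x,\kappa_y,\kappa_{xy}$ and the quantity $\mu_x\norm{x}^2+\mu_y\norm{y}^2$. We may therefore assume $L_x=L_y=\ell$. With $\gamma=L_{xy}$, the fourth term becomes $\sqrt{\ell\gamma/(\mu_x\mu_y)}$. We call it the \emph{mixed term}.
\end{remark}

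\subsection{Games certified by a block metric}

\begin{theorem}[Complexity under a metric certificate]\label{thm:metric}
For $N\ge2$, all weights $w$, $\ell\ge2\alpha>0$, $\gamma>0$, and $\eps\in(0,1/2]$,
\[
\Comp_w(\cM_w(\alpha,\ell,\gamma),\eps)\asymp
\Big(\sqrt{\frac\ell\alpha}+\frac\gamma\alpha+\frac{\sqrt{\ell\gamma}}\alpha\Big)\log\frac1\eps.
\]
\end{theorem}

The constants do not depend on $N$, and the worst case already occurs for two-player zero-sum games.

\subsection{Small-gain games}

Reduce the curvature of each player to
\[
m_i(\lambda):=(1-\lambda)\mu_i-\lambda^2L_{ii}.
\]
The function $\lambda\mapsto\mar(m(\lambda))$ is strictly decreasing on $[0,\infty)$. It is positive at $0$ under the small-gain condition, and nonpositive at $1/2$. Let $\lambda_*\in(0,1/2]$ be its zero. Thus $\lambda_*$ is the point at which SGN fails for the reduced curvatures.

\begin{theorem}[Optimal small-gain rate]\label{thm:sg}
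Suppose $\mar(\mu)>0$. For all weights $w$ and all $\eps\in(0,1)$,
\[
\Comp_w(\cS(\mu,L),\eps)\ge\frac1{5\lambda_*}\log\frac1\eps,
\qquad\text{while}\qquad
\limsup_{\eps\to0}\frac{\Comp_w(\cS(\mu,L),\eps)}{\log(1/\eps)}\le\frac2{\lambda_*}.
\]
\end{theorem}

\begin{remark}[What the small-gain certificate adds]
Take two players with curvature $\mu_0$, smoothness $\ell$, and couplings $\gamma=\mu_0-\alpha$. These games lie in $\cM_{\mathbf 1}(\alpha,\ell,\gamma)$. Here $\mu_0\lambda_*+\ell\lambda_*^2=\alpha$, so $1/\lambda_*\asymp\sqrt{\ell/\alpha}+\gamma/\alpha$. The mixed term has disappeared. Keeping only the metric constants $(\alpha,\ell,\gamma)$ of an SGN certificate can therefore cost a polynomial factor.
\end{remark}

\begin{remark}[Necessity of the condition]
If $\mar(\mu)\le0$, then $\diag(\mu)-tL^\circ$ is singular for some $t\in(0,1]$. A scalar quadratic game with this Jacobian and a suitable linear term obeys the block bounds and has no equilibrium. So Theorem~\ref{thm:sg} covers every case in which block bounds alone guarantee convergence.
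\end{remark}

\section{Discrete-Time Dynamics: Momentum and Proximal Steps}

\subsection{Small-gain momentum}

Each player keeps a public strategy $x_i^k$ and a private average $u_i^k$. It evaluates its gradient at its own private average and the public strategies of the others. Starting from $u^{-1}=x^{-1}=x^0$, the updates are
\begin{equation}\label{eq:momentum}
\begin{aligned}
u_i^k&=(1-\lambda)u_i^{k-1}+\lambda\big(x_i^k+(1-\lambda)(x_i^k-x_i^{k-1})\big),\\
x_i^{k+1}&=\frac{\lambda L_{ii}\,x_i^k+\mu_iu_i^k-\nabla_if_i(u_i^k,x_{-i}^k)}{\lambda L_{ii}+\mu_i}.
\end{aligned}
\end{equation}
For one player this is a form of the primal--dual gradient method of Lan and Zhou~\cite{lanzhou}. A player needs only its own two constants and the common number $\lambda$.

\begin{proposition}[Convergence of small-gain momentum]\label{prop:momentum}
For each $\lambda\in(0,\lambda_*)$ there are weights $W$ such that, on every game in $\cS(\mu,L)$,
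\[
\norm{x^k-x^*}_W\le\frac2\lambda(1-\lambda)^{k/2}\norm{x^0-x^*}_W.
\]
\end{proposition}

Any two block metrics are equivalent, with constants independent of the dimension. This proposition therefore gives the upper bound in Theorem~\ref{thm:sg}.

\subsection{Proximal best response}

For the other two classes we follow the idea of~\cite{wangli}: regularize until the coupling is weak, and then compute approximate best responses. Every subproblem is solved only to constant relative accuracy, so no extra logarithms appear.

\begin{proposition}[Halving the distance]\label{prop:halve}
From any starting point, the distance to equilibrium can be halved
\begin{enumerate}
\item[(a)] in $O(\sqrt{\ell/\alpha}+\gamma/\alpha+\sqrt{\ell\gamma}/\alpha)$ rounds on $\cM_w(\alpha,\ell,\gamma)$, in the metric $\norm{\cdot}_w$;
\item[(b)] in $O(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}})$ rounds on $\cZ(\mu,L)$, in the metric $\norm{\cdot}_\mu$.
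\end{enumerate}
\end{proposition}

Repeating this gives the upper bounds in Theorems~\ref{thm:zs} and~\ref{thm:metric}.

\section{Canonical Example: Weakly Coupled Yet Slow}\label{sec:example}

\subsection{Chains}

A chain reveals one level per round, and its equilibrium decays slowly along the levels.

\begin{definition}[Chain]
Let $\cC$ be $\cS(\mu,L)$ or $\cZ(\mu,L)$, let $n\ge0$ be an integer, and let $\sigma>0$. An $(n,\sigma)$-chain is a family of games in $\cC$, one for each large $T$, with strategies in $\R^T$ and costs $f_i=Q_i+g_i$, such that:
\begin{enumerate}
\item[(C1)] $Q_i$ is a linear combination of $\norm{x_1}^2,\dots,\norm{x_N}^2$ in which $\frac12\norm{x_i}^2$ has coefficient $\tilde\mu_i>\mu_i$. The function $g_i$ has a Lipschitz gradient, is convex in $x_i$, and does not depend on $x_j$ when $L_{ij}=0$. The bounds~\eqref{eq:block} hold with each nonzero $L_{ij}$ replaced by a smaller number. In the zero-sum case, $g_2=-g_1$.
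\item[(C2)] If $k\ge n$ and $z=\Pi_kz$, then $\nabla g_i(z)=\Pi_{k+1}\nabla g_i(z)$ for all $i$.
\item[(C3)] For a fixed nonzero $v\in\R^N$, the profile $\zeta[j]=e^{-\sigma j}v$ satisfies $\norm{F(\zeta)}\to0$ as $T\to\infty$. If $v_i=0$, then $g_i=0$.
\end{enumerate}
\end{definition}

\begin{lemma}[Transfer to randomized algorithms]\label{lem:transfer}
If $\cC$ has an $(n,\sigma)$-chain, then for all $w$ and all $\eps\in(0,1)$,
\[
\Comp_w(\cC,\eps)\ge\sigma^{-1}\log(1/\eps)-n.
\]
\end{lemma}

\subsection{A convex--concave gate}

Peano's function is $P(q)=q_1q_2(q_1^2-q_2^2)/|q|^2$ on $\R^2$, with $P(0)=0$. It is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Explicitly,
\begin{equation}\label{eq:peano}
\partial_1P=q_2\,\frac{q_1^4+4q_1^2q_2^2-q_2^4}{|q|^4},\qquad
\partial_2P=-q_1\,\frac{q_2^4+4q_1^2q_2^2-q_1^4}{|q|^4}.
\end{equation}
Hence $|\partial_1P|\le2|q_2|$ and $|\partial_2P|\le2|q_1|$. On both coordinate axes, $\nabla P$ equals the rotation field $(-q_2,q_1)$.

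\begin{lemma}[Gate]\label{lem:gate}
There are absolute constants $c_0>0$, $K\ge1$ and a function $\Phi(z,z')$ of $z=(x,y)\in\R^2$ and $z'=(x',y')\in\R^2$, with $K$-Lipschitz gradient, such that:
\begin{enumerate}
\item[(a)] $\Phi+3(x-x')^2-3(y-y')^2$ is convex in $(x,x')$ and concave in $(y,y')$;
\item[(b)] $\nabla_{z'}\Phi(z,0)=0$ for every $z$, and $\nabla\Phi(0,0)=0$;
\item[(c)] whenever $0<x-x'<x'$ and $0<y-y'<y'$,
\[
\Phi(z,z')=c_0\big(xy'-x'y+P(z-z')\big)-2(x-x')^2+2(y-y')^2.
\]
\end{enumerate}
\end{lemma}

The idea is as follows. To get (b), we must cancel the force $(-y,x)$ that the link $xy'-x'y$ exerts on $z'$ at $z'=0$. A small correction depending only on $z-z'$ is compatible with (a), but it cannot cancel a force with nonzero curl. Peano's function cancels the force on the two axes. Off the axes, both $x$ and $y$ are nonzero while $x'=y'=0$. There we can give both players extra curvature, using squared hinges that vanish in region (c). This curvature pays for cancelling the rest of the force. The formulas are in Appendix~\ref{app:gate}.

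\subsection{The gated chain}

Use the balanced coordinates of Remark~\ref{rem:balance}, and set
\[
\eta=\frac{\gamma}{100K},\qquad
n=\Big\lfloor\sqrt{\frac{\ell}{100\eta}}\Big\rfloor,\qquad
h=\frac{\sqrt{\mu_x\mu_y}}{c_0\eta},\qquad \sigma=\frac hn.
\]
The hard game is $f=\frac{\tilde\mu_x}2\norm{x}^2-\frac{\tilde\mu_y}2\norm{y}^2+g$, where
\begin{equation}\label{eq:hard}
g(z)=3\eta n^2\sum_{j=1}^{T-1}\Big((x[j]-x[j+1])^2-(y[j]-y[j+1])^2\Big)
+\eta\sum_{j=1}^{T-n}\Phi\big(z[j],z[j+n]\big)+\ip bz.
\end{equation}

\begin{proposition}[Gated chain]\label{prop:gated}
Suppose $\gamma\le\ell$, $\kappa_x,\kappa_y\ge8$, and $h\le1/4$. For suitable $\tilde\mu_x,\tilde\mu_y$ and $b=\Pi_nb$, these games form an $(n,\sigma)$-chain for $\cZ(\mu,L)$, and
\[
\sigma^{-1}\asymp\sqrt{\ell\gamma/(\mu_x\mu_y)}.
\]
\end{proposition}

The equilibrium decays by a constant factor over about $\kappa_{xy}$ consecutive links. Each link spans $n\asymp\sqrt{\ell/\gamma}$ levels. A bilinear link could be crossed in one round, while a gated link takes $n$ rounds. The product of these two counts is the mixed term.

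\section{Future Work}

Our lower bounds concern rates that hold in every dimension, and Lemma~\ref{lem:transfer} uses a very large dimension. It is open whether a polynomial dimension suffices against randomized algorithms. The gate also has a discontinuous Hessian. A bound on third derivatives should interpolate between Theorem~\ref{thm:zs} and the faster quadratic case, and the right dependence on that bound remains to be found. Constraints, mirror geometries, noisy gradients, and separate query counts for each player are not treated here.

\section{Related Work}

Weighted monotonicity originates with Rosen~\cite{rosen}. Gokhale, Davydov and Bullo~\cite{gdb} and Sharma~\cite{sharma} derive contraction of game dynamics from a matrix of block gains. Theorem~\ref{thm:sg} identifies the optimal rate for that information together with each player's smoothness.

The closest lower bounds are those of Zhang, Hong and Zhang~\cite{zhz} and Ibrahim et al.~\cite{ibrahim}. They use quadratic games, and so cannot exhibit the mixed term. On the algorithmic side, Lin, Jin and Jordan~\cite{ljj} accelerated proximal methods for minimax problems, and Wang and Li~\cite{wangli} obtained the upper bound in Theorem~\ref{thm:zs} up to logarithmic factors. Kovalev and Gasnikov~\cite{kg} obtained the optimal rate when all smoothness constants are equal.

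The three-term rate is attained for bilinear coupling~\cite{kgr,tho}. Jin, Sidford and Tian~\cite{jst} extend it to a separable function plus a smooth convex--concave coupling, given separate oracles for the pieces. By Lemma~\ref{lem:gate}(a), our hard game~\eqref{eq:hard} has such a decomposition with an $O(\gamma)$-smooth coupling. The long links of the pieces cancel in their sum until the far end is reached, which is why separate oracles help.

Several of our tools are standard. Chain constructions go back to Nemirovski and Nesterov~\cite{nesterov}, and their combination with random rotations is developed in~\cite{ws,cdhs}. The upper bounds use the primal--dual view of acceleration~\cite{lanzhou}, hybrid proximal steps and their acceleration~\cite{ss,ms}, recursive regularization~\cite{az,chenluo,loz}, and the partial conjugate of~\cite{kg}. The principal new ingredient is the gated chain.

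\section{Conclusion}

We determined, up to absolute factors, the convergence rates that block bounds can guarantee in zero-sum games, in games certified by a block metric, and in small-gain games. In the first two classes, smoothness and coupling interact through an unavoidable mixed term. Under the small-gain condition, a simple momentum method is optimal and its rate can be computed from an $N\times N$ matrix.

\begin{thebibliography}{99}
\small
\setlength{\parskip}{0pt}
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{bp} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{chenluo} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 25, 2024.
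\bibitem{gdb} A.~Gokhale, A.~Davydov, and F.~Bullo. Contractivity of distributed optimization and Nash seeking dynamics. \emph{IEEE Control Syst. Lett.}, 7, 2023.
\bibitem{ibrahim} A.~Ibrahim, W.~Azizian, G.~Gidel, and I.~Mitliagkas. Linear lower bounds and conditioning of differentiable games. \emph{ICML}, 2020.
\bibitem{jst} Y.~Jin, A.~Sidford, and K.~Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. \emph{COLT}, 2022.
\bibitem{kg} D.~Kovalev and A.~Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. \emph{NeurIPS}, 2022.
\bibitem{kgr} D.~Kovalev, A.~Gasnikov, and P.~Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. \emph{NeurIPS}, 2022.
\bibitem{loz} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
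\bibitem{lanzhou} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{ljj} T.~Lin, C.~Jin, and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{ms} R.~D.~C. Monteiro and B.~F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem{sharma} V.~Sharma. Small-Gain Nash: Certified contraction to Nash equilibria in differentiable games. arXiv:2512.06791, 2025.
\bibitem{ss} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
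\bibitem{tho} K.~K. Thekumparampil, N.~He, and S.~Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. \emph{AISTATS}, 2022.
\bibitem{wangli} Y.~Wang and J.~Li. Improved algorithms for convex-concave minimax optimization. \emph{NeurIPS}, 2020.
\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{zhz} J.~Zhang, M.~Hong, and S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math. Program.}, 194, 2022.
\end{thebibliography}

\appendix

\section{Proofs of the Lower Bounds}\label{app:lower}

All functions below have locally Lipschitz gradients. For such functions, bounds on Hessian blocks that hold almost everywhere imply the corresponding convexity and Lipschitz bounds everywhere, by mollification.

\subsection{Construction of the gate}\label{app:gate}

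\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Use the coordinates $q=z-z'$ and $s=z'$. Then $\nabla_{z'}=\nabla_s-\nabla_q$, and the link is
\[
B(q,s):=xy'-x'y=q_1s_2-q_2s_1.
\]

\emph{Cancelling the force.}
At $s=0$ we have $\nabla_{z'}(B+P)=-r(q)$, where by~\eqref{eq:peano}
\[
r(q):=\nabla P(q)+(q_2,-q_1)
=\frac{2q_1q_2}{|q|^4}\big(q_1^3+3q_1q_2^2,\ -q_2^3-3q_1^2q_2\big),\qquad r(0)=0.
\]
Put $d=\min\{|q_1|,|q_2|\}$. Then $r=O(d)$. By homogeneity, $\nabla r=O(1)$ and $\nabla^2r=O(1/|q|)$.

Fix a smooth function $\vartheta$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Define
\[
E(q,s)=\ip{r(q)}{s}\,\vartheta(|s|^2/q_1^2)\,\vartheta(|s|^2/q_2^2)\quad\text{if }d>0,
\qquad E(q,s)=0\quad\text{if }d=0.
\]
On $\{d>0\}$, the function $E$ is smooth and supported in $|s|\le d/2$. There the derivatives of $\ip{r(q)}s$ of orders $0,1,2$ are $O(d^2)$, $O(d)$, $O(1)$. Those of each cutoff are $O(1)$, $O(1/d)$, $O(1/d^2)$. Thus
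\[
E=O(d^2),\qquad \nabla E=O(d),\qquad \nabla^2E=O(1).
\]
It follows that $E$ is $C^1$, with zero gradient on $\{d=0\}$. Its gradient is Lipschitz over each closed quadrant in $q$, and hence globally. At $s=0$ we have $\nabla_sE=r(q)$ and $\nabla_qE=0$. Therefore $\nabla_{z'}(B+P+E)=0$ at $s=0$.

\emph{Adding curvature.}
For real $a,t$ put
\[
H(a,t)=(a-t)_+^2+(-a-t)_+^2-2a_+^2.
\]
Its gradient is Lipschitz, and $\partial_tH(a,0)=-2|a|=\partial_aH(a,0)$. Moreover,
\[
H(a,t)+3a^2=a^2+2(-a)_+^2+(a-t)_+^2+(-a-t)_+^2.
\]
In a direction $(\dot a,\dot t)$, the Hessian of this sum is at least $2\dot a^2$ almost everywhere. Where $|t|<|a|$, one of the last two hinges is active, so the Hessian is at least
\[
2\dot a^2+2(\dot t\pm\dot a)^2\ge\tfrac12(\dot a^2+\dot t^2).
\]

\emph{The gate.}
Set
\[
\Phi=H(q_1,s_1)-H(q_2,s_2)+c_0(B+P+E).
\]
Property (b) follows from the derivatives just computed, since every summand has zero gradient at the origin.

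For (a), consider the Hessian in $(q_1,s_1)$. The function $B$ contributes zero. The function $P$ contributes $O(\dot q_1^2)$. The function $E$ contributes $O(\dot q_1^2+\dot s_1^2)$, and only where $|s_1|<|q_1|$, apart from a null set. For a small absolute $c_0$, the Hessian of $H(q_1,s_1)+3q_1^2$ dominates $c_0$ times these contributions. The same argument in $(q_2,s_2)$ gives concavity.

In the region of (c) we have $0<q_i<s_i$, so $E=0$ and $H(q_i,s_i)=-2q_i^2$. This proves (c).
\end{proof}

\subsection{Verification of the gated chain}

\begin{proof}[Proof of Proposition~\ref{prop:gated}]
Since $\gamma\le\ell$, we have $n\ge1$ and $n\asymp\sqrt{\ell/\gamma}$. Also $1/h\asymp\kappa_{xy}$. This gives the stated order of $\sigma^{-1}=n/h$.

\emph{Condition (C2).}
Let $z=\Pi_kz$ with $k\ge n$, and let $j\ge k+2$. The first sum in~\eqref{eq:hard} and the linear term have zero gradient at level $j$. The gate on levels $(j,j+n)$ is evaluated at $(0,0)$, and the gate on levels $(j-n,j)$ at $(z[j-n],0)$. By Lemma~\ref{lem:gate}(b), neither contributes at level $j$.

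\emph{Condition (C3).}
Take $\zeta[j]=e^{-\sigma j}v$ with $v=(v_1,v_2)=(\mu_x^{-1/2},\mu_y^{-1/2})$. Since $0<1-e^{-h}<e^{-h}$, every gate is in the region of Lemma~\ref{lem:gate}(c). Put
\[
A=\eta\big(6n^2\psi(\sigma)-4\psi(h)\big).
\]
Differentiate~\eqref{eq:hard}, using that $\nabla P$ is homogeneous of degree one. For $n<j\le T-n$ we get
\begin{align*}
e^{\sigma j}\,\partial_{x[j]}g(\zeta)&=-Av_1-c_0\eta\big(2v_2\sinh h+\psi(h)\,\partial_1P(v)\big),\\
e^{\sigma j}\,\partial_{y[j]}g(\zeta)&=\phantom{-}Av_2+c_0\eta\big(2v_1\sinh h-\psi(h)\,\partial_2P(v)\big).
\end{align*}
Define $\tilde\mu_x,\tilde\mu_y$ by equating the right sides to $-\tilde\mu_xv_1$ and $\tilde\mu_yv_2$. Then $\nabla f(\zeta)$ vanishes on these levels. Choose $b$ so that it also vanishes on the first $n$ levels. On the last $n$ levels it is bounded by $e^{-\sigma T}$ times a constant independent of $T$. This proves (C3).

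\emph{Condition (C1).}
For $0\le t\le1/4$ we have $t^2\le\psi(t)\le1.1t^2$. Hence
\[
0\le A\le3\eta h^2\le\eta,\qquad h<2\sinh h\pm2\psi(h)<3h.
\]
Also $c_0\eta h\,v_2/v_1=\mu_x$ and $c_0\eta h\,v_1/v_2=\mu_y$. The bounds following~\eqref{eq:peano} now give
\[
\mu_x<\tilde\mu_x\le3\mu_x+\eta,\qquad \mu_y<\tilde\mu_y\le3\mu_y+\eta.
\]
By Cauchy--Schwarz, the quadratic form
\[
n^2\sum_{j=1}^{T-1}(x[j]-x[j+1])^2-\sum_{j=1}^{T-n}(x[j]-x[j+n])^2
\]
is positive semidefinite. With Lemma~\ref{lem:gate}(a), this shows that $g$ is convex in $x$ and concave in $y$.

Each level occurs in at most two gates. The second sum in~\eqref{eq:hard}, with its factor $\eta$, therefore has a gradient with Lipschitz constant $2K\eta=\gamma/50$. It is the only term coupling $x$ and $y$. Each player's own smoothness constant is at most
\[
\tfrac38\ell+\eta+24\eta n^2+\tfrac1{50}\gamma
\le(0.375+0.01+0.24+0.02)\,\ell<\ell.\qedhere
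\]
\end{proof}

\subsection{From chains to randomized algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix an algorithm with $k$ rounds, where $e^{-\sigma(n+k)}>\eps$. We show that it fails on some game. We choose, in this order, a large $T>n+k+1$, a small $\delta$, a small $\tau$, and a large dimension $D$. Implicit constants may depend on the chain and on $T$, but not on $\delta,\tau,D$.

We modify each $g=g_i$ separately. In Steps 1 and 2, all norms involve only the players $j$ with $L_{ij}>0$. Thus zero couplings remain zero. In the zero-sum case both costs receive the same cutoffs, so the game remains zero-sum.

\emph{Step 1: making small levels invisible.}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\varsigma(t)=t\,\chi(t-1)$ and
\[
a_l(z)=1+\sum_{j\ge l}\varsigma\big(|z[j]|^2/\tau^2\big),\qquad
\chi_l=\chi(\delta\log a_l),\qquad G_l=g\circ\Pi_l.
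\]
Define
\[
\tilde g=G_{n+1}+\sum_{l=n+1}^{T-1}\chi_l\,(G_{l+1}-G_l).
\]
Since $\chi_l$ is nonincreasing in $l$, at each point $\tilde g$ is a convex combination of the $G_l$.

Let $t_l=\norm{z-\Pi_{l-1}z}$. Then $t_l^2\le\tau^2(a_l+2T)$, so $t_l=O(\tau\sqrt{a_l})$. We also have $\nabla a_l=O(\sqrt{a_l}/\tau)$ and $\nabla^2a_l=O(\tau^{-2})$. Consequently,
\[
\nabla\chi_l=O\Big(\frac{\delta}{\tau\sqrt{a_l}}\Big),\qquad
\nabla^2\chi_l=O\Big(\frac\delta{\tau^2a_l}\Big).
\]
By (C2), $\nabla g(\Pi_{l-1}z)$ vanishes at level $l+1$. Since $\nabla g$ is Lipschitz,
\[
G_{l+1}-G_l=O(t_l^2),\qquad \nabla(G_{l+1}-G_l)=O(t_l).
\]
So, almost everywhere, $\nabla^2\tilde g$ is within $O(\delta)$ of a convex combination of the $\nabla^2G_l$. Each $G_l$ inherits the convexity and block Lipschitz bounds of $g$. The same estimates give $\tilde g=O(1+\norm z^2)$ and $\nabla\tilde g=O(1+\norm z)$.

The definition also gives the following property, for $m\ge n+1$:
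\begin{equation}\label{eq:robust}
|z[j]|<\tau\ \text{ for all }j\ge m
\quad\Longrightarrow\quad \tilde g=\tilde g\circ\Pi_m\ \text{ near }z.
\end{equation}
Indeed, near such a point $\chi_l=0$ for $l\ge m$, and the other cutoffs depend only on levels below $m$.

\emph{Step 2: embedding, and large queries.}
Let $U=\diag(U_1,\dots,U_N)$, where the $U_i$ are independent uniformly random isometries from $\R^T$ into $\R^D$. Fix $R>1$ exceeding the norm of the whole profile $\zeta$. Extend $Q_i$ to $(\R^D)^N$ by the same formula, and set
\[
f_i^U(z)=Q_i(z)+\chi_\infty(z)\,\tilde g_i(U^\top z),\qquad
\chi_\infty(z)=1-\chi\big(\delta\log(\norm z^2/R^2)\big).
\]
The cutoff $\chi_\infty$ equals $1$ for $\norm z\le R$ and vanishes for $\norm z\ge R_1:=Re^{1/(2\delta)}$. Its first two derivatives are $O(\delta/\norm z)$ and $O(\delta/\norm z^2)$. It therefore multiplies the Hessian by a number in $[0,1]$ and adds an error $O(\delta)$. By the strict inequalities in (C1), for small $\delta$ the game $f^U$ belongs to $\cC$ for every $U$.

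If $g_i\ne0$, then every coordinate of player $i$ in $\zeta$ is nonzero. Choose $\tau$ so small that all cutoffs for these players equal $1$ near $\zeta$. Then $F^U(U\zeta)=UF(\zeta)$. Games in $\cC$ are strongly monotone in a fixed block metric with a fixed modulus. By (C3), the equilibrium $z^U$ satisfies
\begin{equation}\label{eq:close}
\norm{z^U-U\zeta}_w\to0\quad\text{as }T\to\infty,\text{ uniformly in }D\text{ and }U.
\end{equation}

\emph{Step 3: one level per round.}
Fix the algorithm's random seed. In an auxiliary run, answer round $t$ with $\tilde g_i\circ\Pi_{n+t}$ in place of $\tilde g_i$. The queries of round $t$ then depend only on the first $n+t-1$ columns of the matrices $U_j$. The output $\hat z$ depends only on the first $n+k$ columns.

Given the first $m$ columns, each later column $u$ is uniform on the unit sphere of a subspace of dimension $D-m$. For a vector $p$ determined by the first $m$ columns, Chebyshev's inequality gives the conditional bound
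\begin{equation}\label{eq:cheb}
\Pr\big(|\ip up|\ge\theta\big)\le\frac{\norm p^2}{\theta^2(D-T)}.
\end{equation}
A query of norm greater than $R_1$, in the relevant blocks, is answered by $Q_i$ in both runs. Apply~\eqref{eq:cheb} and a union bound to the other queries. With probability tending to $1$ as $D\to\infty$, every such query $z$ of round $t$ satisfies $|(U^\top z)[j]|<\tau$ for all $j\ge n+t$. By~\eqref{eq:robust} and induction on $t$, the auxiliary and real runs then coincide.

If $\norm{\hat z}_w\ge3\norm\zeta_w$, then $\norm{\hat z-U\zeta}_w\ge2\norm\zeta_w$. Otherwise,~\eqref{eq:cheb} shows that $(I-\Pi_{n+k})U^\top\hat z$ tends to zero in probability. In both cases, with probability tending to $1$ as $D\to\infty$,
\[
\norm{\hat z-U\zeta}_w\ge\norm{(I-\Pi_{n+k})\zeta}_w-1/T.
\]
As $T\to\infty$, the norm $\norm\zeta_w$ has a positive limit, and
\[
\norm{(I-\Pi_{n+k})\zeta}_w/\norm\zeta_w\to e^{-\sigma(n+k)}>\eps.
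\]
Together with~\eqref{eq:close}, this shows that for large $T$ and then large $D$, the algorithm fails with probability greater than $1/2$ over $U$ and the seed. Hence it fails with probability greater than $1/2$ for some fixed $U$.
\end{proof}

\subsection{Completion of the lower bounds}

\begin{proof}[Lower bound in Theorem~\ref{thm:sg}]
Put $\hat m_i(\sigma)=e^{-\sigma}(\mu_i-L_{ii}\psi(\sigma)/10)$. We first show that $\hat m_i(5\lambda_*)<m_i(\lambda_*)$.

Since $m_i(\lambda_*)\ge\mar(m(\lambda_*))=0$, the number $u=\lambda_*^2L_{ii}/\mu_i$ lies in $[0,1-\lambda_*]$. It suffices to check
\[
e^{-5\lambda_*}(1-\tfrac52u)<1-\lambda_*-u.
\]
Both sides are affine in $u$. The inequality holds at both endpoints, because $0<\lambda_*\le1/2$.

Thus $\mar(\hat m(0))>0>\mar(\hat m(5\lambda_*))$. These signs persist if we slightly increase each $\mu_i$ to $\tilde\mu_i$ and slightly decrease each nonzero off-diagonal $L_{il}$ to $\tilde L_{il}$. By continuity and Perron--Frobenius theory, there are $\sigma\in(0,5\lambda_*)$ and a nonzero $v\ge0$ with
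\begin{equation}\label{eq:perron}
\big(\tilde\mu_i-L_{ii}\psi(\sigma)/10\big)v_i=e^\sigma\sum_{l\ne i}\tilde L_{il}v_l.
\end{equation}
Let $Q_i=\tilde\mu_i\norm{x_i}^2/2$. Take $g_i=0$ if $v_i=0$, and otherwise
\[
g_i=\frac{L_{ii}}{20}\sum_{j<T}(x_i[j]-x_i[j+1])^2
-\sum_{l\ne i}\tilde L_{il}\sum_{j<T}x_i[j+1]\,x_l[j]+b_ix_i[1].
\]
Condition (C2) is immediate. Condition (C1) holds because $\tilde\mu_i+0.4L_{ii}<L_{ii}$. Equation~\eqref{eq:perron} says that $F(\zeta)$ vanishes on levels $2,\dots,T-1$, and we choose $b_i$ so that it vanishes on level $1$. The residual on level $T$ tends to zero. This is a $(0,\sigma)$-chain, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\begin{proof}[Lower bounds in Theorems~\ref{thm:zs} and~\ref{thm:metric}]
For Theorem~\ref{thm:zs}, it suffices to obtain each of the four terms separately.

For $N=1$, Theorem~\ref{thm:sg} has $\lambda_*\le\sqrt{\mu_1/L_{11}}$. Adding an uncoupled opponent with a quadratic cost gives the terms $\sqrt{\kappa_x}$ and $\sqrt{\kappa_y}$.

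For the third term, take $\tilde\mu_x=\frac32\mu_x$, $\tilde\mu_y=\frac32\mu_y$, and
\[
g=\frac{L_{xy}}4\sum_{j<T}\big(x[j]\,y[j+1]-x[j+1]\,y[j]\big)+\ip b{z[1]}.
\]
The profile $e^{-\sigma j}(\mu_x^{-1/2},\mu_y^{-1/2})$ is stationary on levels $2,\dots,T-1$ when $\sinh\sigma=3/\kappa_{xy}$. With a suitable $b$, this is a $(0,\sigma)$-chain, and $\sigma^{-1}\ge\kappa_{xy}/3$.

Under the hypotheses of Proposition~\ref{prop:gated}, Lemma~\ref{lem:transfer} gives
\[
\Comp_w\ge\sigma^{-1}\big(\log(1/\eps)-h\big)\ge\tfrac12\sigma^{-1}\log(1/\eps),
\]
which is the mixed term. If a hypothesis fails, the other three terms dominate the mixed term. Indeed, if $\gamma>\ell$, it is at most $\kappa_{xy}$. If $h>1/4$, then $\kappa_{xy}=O(1)$ and it is $O(\sqrt{\kappa_x}+\sqrt{\kappa_y})$. If $\kappa_x<8$, it is $O(\sqrt{\kappa_y}+\kappa_{xy})$, and the case $\kappa_y<8$ is symmetric.

For Theorem~\ref{thm:metric}, use the variables $\sqrt{w_i}\,x_i$ and the costs $w_if_i$ to reduce to $w=\mathbf 1$. The class then contains the zero-sum games with $\mu_x=\mu_y=\alpha$, $L_x=L_y=\ell$ and $L_{xy}=\gamma$, with $N-2$ uncoupled quadratic players added.
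\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Small-gain momentum}

\begin{proof}[Proof of Proposition~\ref{prop:momentum}]
Fix a player $i$ and drop this index where possible. Put $r=1-\lambda$, $\tau=\lambda L_{ii}$, $\xi^k=x_i^k-x_i^*$ and $\Delta^k=x_i^k-x_i^{k-1}$. The function
\[
\varphi(u)=f_i(u,x_{-i}^*)-f_i(x^*)-\tfrac\mu2\norm{u-x_i^*}^2
\]
is convex and $L_{ii}$-smooth, with minimum $0$ at $x_i^*$. Write $\varphi^k=\varphi(u^k)$ and $p^k=\nabla\varphi(u^k)$. The second line of~\eqref{eq:momentum} reads
\begin{equation}\label{eq:update}
\mu\xi^{k+1}+\tau\Delta^{k+1}+p^k=e^k,\qquad
\norm{e^k}\le\sum_{j\ne i}L_{ij}\norm{\xi_j^k},
\end{equation}
where $e^k=\nabla_if_i(u^k,x_{-i}^*)-\nabla_if_i(u^k,x_{-i}^k)$.

Convexity and smoothness give
\[
\varphi^{k-1}\ge\varphi^k+\ip{p^k}{u^{k-1}-u^k}+\frac{\norm{p^k-p^{k-1}}^2}{2L_{ii}},
\qquad 0\ge\varphi^k+\ip{p^k}{x_i^*-u^k}.
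\]
Combine these with weights $r$ and $\lambda$, and use the first line of~\eqref{eq:momentum}:
\begin{equation}\label{eq:three}
\ip{p^k}{\xi^k+r\Delta^k}\ge\frac{\varphi^k-r\varphi^{k-1}}\lambda+\frac r{2\tau}\norm{p^k-p^{k-1}}^2.
\end{equation}
Define
\[
S^{k+1}=\varphi^k/\lambda+\ip{p^k}{\Delta^{k+1}}+\tfrac\tau2\norm{\Delta^{k+1}}^2.
\]
This is nonnegative, since $\varphi^k/\lambda\ge\norm{p^k}^2/(2\tau)$. Applying Young's inequality to $\ip{p^k-p^{k-1}}{\Delta^k}$ in~\eqref{eq:three} gives
\[
\ip{p^k}{\xi^{k+1}}\ge S^{k+1}-rS^k-\tfrac\tau2\norm{\Delta^{k+1}}^2.
\]
Now take the inner product of~\eqref{eq:update} with $\xi^{k+1}$:
\[
(\mu+\tfrac\tau2)\norm{\xi^{k+1}}^2-\tfrac\tau2\norm{\xi^k}^2+S^{k+1}-rS^k
\le\sum_{j\ne i}L_{ij}\norm{\xi_i^{k+1}}\norm{\xi_j^k}.
\]
Sum over the players with the weights $w$ of~\eqref{eq:schur} for $m=m(\lambda)$. Put $W_i=w_i(\mu_i+\tau_i)$. Since $m_i(\lambda)=\mu_i-\lambda(\mu_i+\tau_i)$, we obtain
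\[
V^{k+1}:=\frac{1+\lambda}2\norm{x^{k+1}-x^*}_W^2+\sum_iw_iS_i^{k+1}
\le\frac{1-\lambda}2\norm{x^k-x^*}_W^2+r\sum_iw_iS_i^k\le rV^k.
\]
Finally $S_i^0\le L_{ii}\norm{\xi_i^0}^2/(2\lambda)$, so $V^0\le2\lambda^{-2}\norm{x^0-x^*}_W^2$. As $V^k\ge\frac12\norm{x^k-x^*}_W^2$, the claim follows.
\end{proof}

\subsection{Games with a metric certificate}

Rescale to $w=\mathbf 1$, and enlarge $\ell$ if necessary so that $\ell\ge\gamma$. Then $F$ is $2\ell$-Lipschitz, and the bound in Proposition~\ref{prop:halve}(a) has the order of
\[
J(\alpha):=\sqrt{\ell(\alpha+\gamma)}/\alpha.
\]
Adding $\frac\nu2\norm{x_i-c_i}^2$ to each cost replaces $F$ by $F+\nu(\,\cdot-c)$. This \emph{$\nu$-regularized game} belongs to $\cM_{\mathbf 1}(\alpha+\nu,\ell+\nu,\gamma)$.

\begin{lemma}[From distance to residual]\label{lem:res}
Suppose that, for $0\le\nu\le8\ell$, the distance to equilibrium of every $\nu$-regularized game can be halved in $O(J(\alpha+\nu))$ rounds. Then for $\delta\in(0,1)$, from any $x^0$ one can find $x$ with
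\[
\norm{F(x)}\le\delta\alpha\norm{x^0-x^*}
\]
in $O(J(\alpha)\log(2/\delta))$ rounds.
\end{lemma}

\begin{proof}
First find $z_0$ with $\norm{z_0-x^*}\le R:=\delta\norm{x^0-x^*}/9$. Let $S$ be the least integer with $2^S\alpha\ge2\ell$. Put $F_0=F$ and, for $1\le s\le S$,
\[
F_s=F_{s-1}+2^s\alpha(\,\cdot-z_{s-1}).
\]
Let $z_s^*$ be the zero of $F_s$. By two halvings, compute $z_s$ with $\norm{z_s-z_s^*}\le\frac14\norm{z_{s-1}-z_s^*}$. The total regularization stays below $8\ell$. Since $J$ is decreasing and $J(2^s\alpha)\le2^{-s/2}J(\alpha)$, these stages cost $O(J(\alpha))$ rounds in all.

Monotonicity of $F_{s-1}$ gives $\ip{z_{s-1}-z_s^*}{z_s^*-z_{s-1}^*}\ge0$. Hence $\norm{z_{s-1}-z_s^*}\le\norm{z_{s-1}-z_{s-1}^*}$. By induction,
\[
\norm{z_s-z_s^*}\le4^{-s}R,\qquad
\norm{z_s-z_{s-1}}\le\tfrac54\,4^{1-s}R,\qquad
\norm{z_S-z_{s-1}}\le\tfrac53\,4^{1-s}R.
\]
The map $F_S$ is $(3\cdot2^S\alpha)$-Lipschitz. Therefore
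\[
\norm{F(z_S)}\le\norm{F_S(z_S)}+\sum_{s=1}^S2^s\alpha\norm{z_S-z_{s-1}}
\le\big(\tfrac32+\tfrac{20}3\big)\alpha R\le9\alpha R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:halve}(a)]
\emph{Weak coupling: $\alpha\ge4\gamma$.}
Let $b$ be the simultaneous best response to $x$, so that $F(b;x)=0$. Each cost is $\alpha$-strongly convex in its own variable. Hence
\[
\alpha\norm{b-x^*}\le\norm{F(x^*;x)}\le\gamma\norm{x-x^*}.
\]
On an $\alpha$-strongly convex, $\ell$-smooth function, Nesterov's method reduces the distance to the minimizer by any fixed factor in $O(\sqrt{\ell/\alpha})$ steps~\cite{nesterov}. Run it for all players in parallel to get $x'$ with $\norm{x'-b}\le\frac15\norm{x-b}$. Then $\norm{x'-x^*}\le\frac12\norm{x-x^*}$. Regularization preserves weak coupling, so Lemma~\ref{lem:res} applies to every weakly coupled game.

\emph{General coupling: $\alpha<4\gamma$.}
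Put $\nu=4\gamma$. Given $x$, the operator $G=F+\nu(\,\cdot-x)$ comes from a weakly coupled game. Let $y^*$ be its zero and $R=\norm{x-y^*}$. By Lemma~\ref{lem:res}, in $O(\sqrt{\ell/\gamma})$ rounds we find $y$ with $\norm{G(y)}\le(\alpha+\nu)R/5$. Then $\norm{y-y^*}\le R/5$, and so $\norm{G(y)}\le\frac\nu2\norm{y-x}$.

Set $x^+=x-F(y)/\nu$. Since $x^+-y=-G(y)/\nu$,
\begin{align*}
\norm{x^+-x^*}^2
&=\norm{x-x^*}^2-\tfrac2\nu\ip{F(y)}{y-x^*}+\norm{x^+-y}^2-\norm{x-y}^2\\
&\le\norm{x-x^*}^2-\tfrac{2\alpha}\nu\norm{y-x^*}^2-\tfrac34\norm{x-y}^2
\le\Big(1-\frac{3\alpha}{8\nu}\Big)\norm{x-x^*}^2.
\end{align*}
Thus $O(\gamma/\alpha)$ such steps halve the distance, using $O(\sqrt{\ell\gamma}/\alpha)$ rounds. In particular, Lemma~\ref{lem:res} now applies to every game in a metric class.
\end{proof}

\subsection{Zero-sum games with unequal curvatures}

\begin{proof}[Proof of Proposition~\ref{prop:halve}(b)]
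Use the balanced coordinates of Remark~\ref{rem:balance}. By symmetry, assume $\mu_x\ge\mu_y$. Following~\cite{kg}, define the extended-valued function
\[
\Psi(u,y)=\sup_x\Big(\frac{\mu_x}2\norm{x-u}^2-f(x,y)\Big).
\]
It is $1$-strongly convex in $\norm{\cdot}_\mu$, as a supremum of such functions. The expression in parentheses is concave in $x$. For any $z=(x,y)$, the point $x$ therefore attains the supremum at
\[
v(z):=\big(x-\nabla_xf(z)/\mu_x,\ y\big).
\]
It follows that $p(z):=-\nabla f(z)$ is a subgradient of $\Psi$ at $v(z)$. In particular, the equilibrium $z^*$ minimizes $\Psi$.

\emph{An approximate proximal step.}
Given $c=(c_x,c_y)$, consider the zero-sum game
\[
f(x,y)-\tfrac{\mu_x}4\norm{x-c_x}^2-\tfrac{\mu_x}2\norm{y-c_y}^2.
\]
It belongs to $\cM_{\mathbf 1}(\mu_x/2,2\ell,\gamma)$. Let $R$ be the distance from $c$ to its equilibrium. By Lemma~\ref{lem:res}, in
\begin{equation}\label{eq:inner}
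O\big(\sqrt{\ell/\mu_x}+\gamma/\mu_x+\sqrt{\ell\gamma}/\mu_x\big)
\end{equation}
rounds we find $z$ at which its pseudo-gradient $r=(r_x,r_y)$ satisfies $\norm r\le\mu_xR/8$. Then $\norm{z-c}\ge3R/4$. For $v=v(z)$ and $p=p(z)$, direct substitution gives
\[
v-c=\big(\tfrac12(x-c_x)-r_x/\mu_x,\ y-c_y\big),\qquad
p+\mu_x(v-c)=(-2r_x,r_y).
\]
Thus $\norm{v-c}\ge R/4$ and $\norm{p+\mu_x(v-c)}\le\mu_x\norm{v-c}$. Squaring the last inequality yields
\begin{equation}\label{eq:prox}
\ip p{c-v}\ge\norm p^2/(2\mu_x).
\end{equation}

\emph{Acceleration.}
Start with $v_0=\omega_0=z^0$ and $A_0=0$. Choose $a_k>0$ with $\mu_xa_k^2=A_k:=A_{k-1}+a_k$. Apply the step above at
\[
c_k=(A_{k-1}v_{k-1}+a_k\omega_{k-1})/A_k
\]
to obtain $v_k$ and $p_k$, and set $\omega_k=\omega_{k-1}-a_kp_k$. Put
\[
\mathcal E_k=A_k\big(\Psi(v_k)-\Psi(z^*)\big)+\tfrac12\norm{\omega_k-z^*}^2,
\]
omitting the first term when $k=0$. The subgradient inequalities at $v_k$ and~\eqref{eq:prox} give
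\[
\mathcal E_k-\mathcal E_{k-1}\le A_k\ip{p_k}{v_k-c_k}+\tfrac12a_k^2\norm{p_k}^2\le0.
\]
Also $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(2\sqrt{\mu_x})$, so $A_k\ge k^2/(4\mu_x)$. By strong convexity of $\Psi$,
\[
\norm{v_k-z^*}_\mu^2\le\frac{4\mu_x}{k^2}\norm{z^0-z^*}^2
\le\frac{4\mu_x}{\mu_yk^2}\norm{z^0-z^*}_\mu^2.
\]
Hence $k=\lceil4\sqrt{\mu_x/\mu_y}\,\rceil$ steps halve the distance. Multiplying by~\eqref{eq:inner} gives
$O\big(\sqrt{\kappa_y}+\kappa_{xy}+\sqrt{\ell\gamma/(\mu_x\mu_y)}\big)$ rounds, as required.
\end{proof}

\end{document}
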